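\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\bfs}{\bm{s}}
\newcommand{\bfc}{\bm{c}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\cR}{\mathcal{R}}

\title{\textbf{A Short Proof of the Information Rate Formulas for Complex DNA Synthesis}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complex DNA synthesis machine offers $w$ out of $q$ letters in every cycle, and each strand may take one of them. Moav, Gabrys, and Yaakobi determined the maximal information rate of this machine, both for strands of unrestricted length and for strands of length $\lfloor\alpha t\rfloor$ built in $t$ cycles. Their proof of the second formula rests on a capacity theorem obtained by analytic combinatorics in several variables. We give a short, self-contained proof of both formulas, for all $1\le w\le q$ and $0\le\alpha\le1$. The key point is that the number of length-$n$ strands that the periodic sequence builds in $t$ cycles is log-concave in $t$. It follows that an elementary upper bound on this number is tight up to a factor of $\lfloor q/w\rfloor n+1$, for all $0\le n\le t$. The proof uses no probability, spectral theory, or complex analysis.
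\end{abstract}

\section{Introduction}\label{sec:intro}

Writing data into DNA is slow and costly, so it matters how many bits one synthesis cycle can carry. Lenz et al.~\cite{Lenz2020} posed this question for a machine that offers a single nucleotide per cycle to many strands at once. Moav, Gabrys, and Yaakobi~\cite{Moav2025} extended it to \emph{complex synthesis}, where a cycle offers $w$ letters of a $q$-ary alphabet. Their main result is that a periodic sequence of offers is optimal, together with explicit formulas for its information rate. We recall it as Theorem~\ref{thm:main}.

The hard part of that result is the lower bound for strands of a prescribed length. In~\cite{Moav2025}, it is obtained by describing the periodic sequence as a graph with edge costs and applying the capacity theorem of~\cite{Lenz2021}. That theorem in turn needs the spectral theory of such graphs and a multivariate singularity analysis.

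In this work, we replace this machinery with a largest-term argument. Let $A_n(t)$ be the number of length-$n$ strands that the periodic sequence builds in $t$ cycles, and let $P(x)=\sum_{i=1}^q x^{\lceil i/w\rceil}$. Expanding $P(x)^n$ shows that
\[
A_n(t)\le P(x)^n x^{-t}\qquad(0<x\le 1).
\]
A single identity shows, by induction, that $A_n(t+1)/A_n(t)$ is nonincreasing in $t\ge n$. Hence, for $x=A_n(t)/A_n(t+1)$, the largest of the terms $A_n(k)x^k$ is the one with $k=t$. For this $x$, the bound above is therefore tight up to the number of terms in the expansion, which is linear in $n$. This holds for all $0\le n\le t$, with no division into regimes, and the rate formulas follow by minimizing a function of one variable.

Section~\ref{sec:defs} describes the model, states the theorem, and reviews earlier work. Section~\ref{sec:rate} contains the whole proof, which depends on none of the cited results. Section~\ref{sec:conclusion} concludes.

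\section{Definitions and Problem Statement}\label{sec:defs}

\subsection{Definitions and Preliminaries}

Fix integers $1\le w\le q$, and write $q=mw+r$ with $0\le r<w$. Let $\Sigma_q=\{0,\ldots,q-1\}$ and $[q]=\{1,\ldots,q\}$. The model and its terminology are taken from~\cite{Moav2025}.

\begin{definition}
A \emph{complex sequence} is an infinite sequence $\bfs=(\psi_1,\psi_2,\ldots)$ of $w$-element subsets of $\Sigma_q$. A strand $(y_1,\ldots,y_n)\in\Sigma_q^n$ is a \emph{sub-instance} of $(\psi_1,\ldots,\psi_t)$ if there are cycles $1\le j_1<\cdots<j_n\le t$ with $y_k\in\psi_{j_k}$ for all $k$. We write $N^n(\bfs,t)$ for the number of such strands, with $N^n(\bfs,t)=0$ for $t<0$, and $N(\bfs,t)=\sum_{n=0}^tN^n(\bfs,t)$.
\end{definition}

The \emph{periodic complex sequence} $\bfc$ is obtained by cutting $0,1,\ldots,q-1,0,1,\ldots$ into consecutive blocks of $w$ letters. The $i$-th letter of this list lies in block $d_i=\lceil i/w\rceil$. Set
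\[
P(x)=\sum_{i=1}^q x^{d_i}=w(x+\cdots+x^m)+rx^{m+1}.
\]

\begin{example}\label{ex:periodic}
For $q=3$ and $w=2$, we have $\bfc=(\{0,1\},\{2,0\},\{1,2\},\ldots)$ and $P(x)=2x+x^2$. Three cycles suffice for every strand of length two except $(2,0)$, so $N^2(\bfc,3)=8$.
\end{example}

\subsection{Problem Statement}

\begin{definition}
For $0\le\alpha\le1$, the \emph{information rates} of $\bfs$ are
\begin{align*}
\cR(\bfs,\alpha)&=\limsup_{t\to\infty}\tfrac1t\log_2N^{\lfloor\alpha t\rfloor}(\bfs,t),\\
\cR(\bfs)&=\limsup_{t\to\infty}\tfrac1t\log_2N(\bfs,t).
\end{align*}
Their suprema over $\bfs$ are denoted by $f(q,w,\alpha)$ and $f(q,w)$, respectively.
\end{definition}

\begin{problem}\label{prob:rate}
Determine $f(q,w,\alpha)$ and $f(q,w)$, and exhibit an optimal complex sequence.
\end{problem}

\subsection{Previous Work}

For $w=1$, Problem~\ref{prob:rate} was solved in~\cite{Lenz2020,Lenz2021}. The general solution is~\cite[Theorems 7--9]{Moav2025}. We state it with the boundary values of $\alpha$ included.

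\begin{theorem}[Moav, Gabrys, and Yaakobi]\label{thm:main}
Let $1\le w\le q$ and $b=\frac{q}{(m+1)(q-wm/2)}$. The sequence $\bfc$ attains $f(q,w)$ and, for every $0\le\alpha\le1$, it attains $f(q,w,\alpha)$. Moreover:
\begin{enumerate}
\item We have $f(q,w,1)=\log_2w$ and
\[
f(q,w,\alpha)=
\begin{cases}
\alpha\log_2q, & 0\le\alpha\le b,\\
\alpha\log_2\bigl(P(x_\alpha)\,x_\alpha^{-1/\alpha}\bigr), & b<\alpha<1,
\end{cases}
\]
where $x_\alpha$ is the only root in $(0,1)$ of
\begin{equation}\label{eq:root}
\sum_{j=1}^m w(1-\alpha j)x^j+r\bigl(1-\alpha(m+1)\bigr)x^{m+1}.
\end{equation}
\item If $z$ is the only positive solution of $P(z)=1$, then
\[
f(q,w)=\max_{0\le\alpha\le1}f(q,w,\alpha)=-\log_2z.
\]
The maximum is attained at $\alpha^*=1/(zP'(z))$, which lies in $(0,1)$ when $w<q$.
\end{enumerate}
\end{theorem}

In~\cite{Moav2025}, the optimality of $\bfc$ is proved by splitting strands according to their first letter, as Hirschberg~\cite{Hirschberg1999} did for ordinary subsequences. The sub-instances of $\bfc$ are then counted through a bijection with ``skipping vectors.'' Our Lemma~\ref{lem:optimal} merges these two steps into one induction, and its idea is theirs. The equation $P(z)=1$ is Shannon's capacity equation for letters of unequal durations~\cite{Shannon1948}.

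The new part of our proof is the passage from this count to the rate. For that step, \cite{Moav2025} uses~\cite[Theorem IV.7]{Flajolet2009} and the capacity theorem of~\cite{Lenz2021}. A probabilistic route is also available, through large deviations or the method of types~\cite{Csiszar1998}. For $w=1$, Li, Yu, and Ge~\cite{Li2026} recently used exponential tilting and the Cram\'er rate function to obtain fine asymptotics of the synthesis time. Such an argument needs an auxiliary distribution with a prescribed mean, and then a concentration or Stirling-type estimate. We need neither, although our estimate is coarser than the asymptotics of~\cite{Lenz2021,Li2026}.

Log-concavity is a familiar tool. Lemma~\ref{lem:logconcave} is a special case of the classical fact that convolution preserves it~\cite{Hoggar1974}, and we prove this case directly. The principle that log-concave coefficients come close to the bound $\inf_x p(x)/x^k$ appears in the work of Gurvits~\cite{Gurvits2008} and of Br\"and\'en, Leake, and Pak~\cite[Lemma 5.7]{BLP2020}. Chase~\cite{Chase1976} proved that the subsequence counts of a word are log-concave in the length $n$, and Vatter~\cite{Vatter2026} gave a short proof by a first-letter induction on ratios. Our induction is similar in spirit, but its variable is the number of cycles $t$.

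\section{Information Rate}\label{sec:rate}

We estimate the number of sub-instances in Section~\ref{sec:count}, and deduce Theorem~\ref{thm:main} in Section~\ref{sec:analysis}.

\subsection{The Number of Sub-instances}\label{sec:count}

Give a vector $\bfv\in[q]^n$ the \emph{cost} $d(\bfv)=d_{v_1}+\cdots+d_{v_n}$, so that
\begin{equation}\label{eq:expand}
P(x)^n=\sum_{\bfv\in[q]^n}x^{d(\bfv)}.
\end{equation}
For an integer $t$, let $A_n(t)$ be the number of vectors in $[q]^n$ of cost at most $t$. It is nondecreasing in $t$, and it is positive exactly when $t\ge n$. Fixing $v_1$ gives, for $n\ge1$,
\begin{equation}\label{eq:rec}
A_n(t)=\sum_{i=1}^qA_{n-1}(t-d_i).
\end{equation}

\begin{lemma}\label{lem:optimal}
For every complex sequence $\bfs$, every $n\ge0$, and every integer $t$, we have $N^n(\bfs,t)\le A_n(t)$. Equality holds if $\bfs$ is $\bfc$ or a tail of $\bfc$.
\end{lemma}
\begin{IEEEproof}
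We use induction on $n$, the case $n=0$ being clear. List the letters that occur in $\bfs$ in order of first appearance, and let $j_i$ be the first cycle that offers the $i$-th of them. The first $j_i$ cycles offer at least $i$ different letters, so $wj_i\ge i$, that is, $j_i\ge d_i$. A strand loses nothing by taking its first letter as early as possible. Thus, writing $\bfs_{>j}=(\psi_{j+1},\psi_{j+2},\ldots)$,
\begin{align*}
N^n(\bfs,t)&=\sum_iN^{n-1}(\bfs_{>j_i},t-j_i)\\
&\le\sum_{i=1}^qA_{n-1}(t-d_i)=A_n(t).
\end{align*}
If $\bfs$ is a tail of $\bfc$, then all $q$ letters occur, $j_i=d_i$, and each $\bfs_{>j_i}$ is again a tail of $\bfc$. Equality then follows from the induction hypothesis.
\end{IEEEproof}

The next lemma is the key step.

\begin{lemma}\label{lem:logconcave}
For every $n\ge0$, the ratio $A_n(t+1)/A_n(t)$ is nonincreasing in $t\ge n$.
\end{lemma}
\begin{IEEEproof}
For $n=0$ the ratio is $1$. Let $n\ge1$, put $B=A_{n-1}$, and for $t\ge n$ let
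\[
u_i(t)=B(t-d_i)/B(t)\in[0,1].
\]
Each $u_i$ is nondecreasing. Indeed, it vanishes while $t-d_i<n-1$. From then on it is the product of the factors $B(t-j)/B(t-j+1)$, $1\le j\le d_i$, and these are nondecreasing by the induction hypothesis.

Since $d_i=1$ for $i\le w$ and $d_i=d_{i-w}+1$ for $i>w$, the recursion~\eqref{eq:rec} gives
\[
A_n(t+1)=wB(t)+\sum_{i=1}^{q-w}B(t-d_i).
\]
Subtract $A_n(t)=\sum_{i=1}^qB(t-d_i)$ and divide by it, to get
\[
\frac{A_n(t+1)}{A_n(t)}-1
=\frac{\sum_{i=q-w+1}^{q}\bigl(1-u_i(t)\bigr)}{\sum_{i=1}^qu_i(t)}.
\]
The numerator is nonnegative and nonincreasing, and the denominator is positive and nondecreasing.
\end{IEEEproof}

\begin{theorem}\label{thm:finite}
Let $0\le n\le t$ and $\Phi=\inf_{0<x\le1}P(x)^nx^{-t}$. Then
\[
\frac{\Phi}{mn+1}\le A_n(t)\le\Phi.
\]
\end{theorem}
\begin{IEEEproof}
For $0<x\le1$, each vector of cost at most $t$ contributes at least $x^t$ to~\eqref{eq:expand}. Hence $A_n(t)x^t\le P(x)^n$, which is the upper bound.

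For the lower bound, take $x=A_n(t)/A_n(t+1)\in(0,1]$ and consider the terms $A_n(k)x^k$ for $k\ge n$. The ratio of term $k+1$ to term $k$ is nonincreasing by Lemma~\ref{lem:logconcave}, and it equals $1$ at $k=t$. So term $t$ is the largest. All costs lie between $n$ and $(m+1)n$, and at most $A_n(k)$ vectors have cost $k$. Therefore
\[
P(x)^n\le\sum_{k=n}^{(m+1)n}A_n(k)x^k\le(mn+1)A_n(t)x^t,
\]
as required.
\end{IEEEproof}

\begin{example}
In Example~\ref{ex:periodic}, the values of $A_2(t)$ for $t=2,3,4,5$ are $4,8,9,9$, with decreasing ratios $2,\frac98,1$. For $t=3$, the proof selects $x=\frac89$ and finds $P(x)^2x^{-3}\approx9.39$, against $A_2(3)=8$.
\end{example}

\subsection{Information Rate Analysis}\label{sec:analysis}

For $0\le\alpha\le1$, define $F_\alpha(x)=P(x)^\alpha/x$.

\begin{theorem}\label{thm:variational}
For every $0\le\alpha\le1$,
\[
f(q,w,\alpha)=\cR(\bfc,\alpha)=\inf_{0<x\le1}\log_2F_\alpha(x).
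\]
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor\alpha t\rfloor$. By Lemma~\ref{lem:optimal}, $\bfc$ is optimal and $N^n(\bfc,t)=A_n(t)$. For each fixed $x\in(0,1]$, the upper bound in Theorem~\ref{thm:finite} gives $\cR(\bfc,\alpha)\le\log_2F_\alpha(x)$. Conversely, $P(x)\le q$ on $(0,1]$ and $0\le\alpha t-n<1$, so $P(x)^{\alpha t}\le qP(x)^n$. The lower bound in Theorem~\ref{thm:finite} thus gives
\[
A_n(t)\ge\frac{1}{q(mn+1)}\Bigl(\inf_{0<x\le1}F_\alpha(x)\Bigr)^t.
\]
Take logarithms, divide by $t$, and let $t\to\infty$.
\end{IEEEproof}

It remains to compute the infimum.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
1) The infima of $F_0(x)=1/x$ and $F_1(x)=P(x)/x$ are $1$ and $w$, which settles $\alpha=0$ and $\alpha=1$. (If $b=1$, then $w=q$, so the two stated values at $\alpha=1$ agree.) Let $0<\alpha<1$. The sign of $F_\alpha'(x)$ is opposite to that of $P(x)-\alpha xP'(x)$, which is the polynomial~\eqref{eq:root}. Dividing this polynomial by $x^{1/\alpha}$ gives
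\[
h(x)=\sum_{i=1}^q(1-\alpha d_i)\,x^{d_i-1/\alpha}.
\]
Every term is nonincreasing, since its coefficient and its exponent have opposite signs or both vanish. The first term is strictly decreasing and tends to $+\infty$ as $x\to0$, so the same is true of $h$. Also, $\sum_id_i=(m+1)(q-wm/2)$, so $h(1)=q(1-\alpha/b)$.

If $\alpha\le b$, then $h>0$ on $(0,1)$, and the minimum of $F_\alpha$ is $F_\alpha(1)=q^\alpha$. If $\alpha>b$, then $h$ has exactly one zero $x_\alpha$ in $(0,1)$, where it changes from positive to negative, and the minimum is $F_\alpha(x_\alpha)$. Theorem~\ref{thm:variational} now gives the stated values.

2) The polynomial $P$ is strictly increasing on $[0,\infty)$, with $P(0)=0$ and $P(1)=q$. So $z$ is unique and $0<z\le1$. Lemma~\ref{lem:optimal} and Theorem~\ref{thm:finite} with $x=z$ give $N(\bfs,t)\le(t+1)z^{-t}$ for every $\bfs$. Hence
\[
f(q,w,\alpha)\le f(q,w)\le-\log_2z\qquad(0\le\alpha\le1).
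\]
The weights $z^{d_i}$ sum to $1$, so $1/\alpha^*=\sum_id_iz^{d_i}\ge1$, with strict inequality when $w<q$. By the weighted AM--GM inequality,
\[
P(x)=\sum_{i=1}^qz^{d_i}(x/z)^{d_i}\ge(x/z)^{1/\alpha^*}.
\]
In other words, $F_{\alpha^*}(x)\ge1/z$ for all $x>0$. By Theorem~\ref{thm:variational}, $\cR(\bfc)\ge\cR(\bfc,\alpha^*)\ge-\log_2z$, which matches the upper bound.
\end{IEEEproof}

\begin{example}
For the DNA alphabet with $w=2$, we have $P(x)=2x+2x^2$ and $z=(\sqrt3-1)/2$. Thus $f(4,2)\approx1.450$ and $\alpha^*=1/(3-\sqrt3)\approx0.789$, as in~\cite[Table I]{Moav2025}.
\end{example}

The remaining rate results of~\cite{Moav2025}, its Theorems 10--12, follow quickly as well.

\begin{corollary}
If $w\mid q$, then $f(q,w,\alpha)=\alpha\log_2w+f(m,1,\alpha)$ for $0\le\alpha\le1$. For all $1\le w\le q$, we have $f(q,w)\le\log_2(w+1)$. If $w$ is fixed and $q\to\infty$, then the maximizing $\alpha$ tends to $\alpha_0=w/(w+1)$, and both $f(q,w)$ and $f(q,w,\alpha_0)$ tend to $\log_2(w+1)$.
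\end{corollary}
\begin{IEEEproof}
If $w\mid q$, then $P$ is $w$ times the polynomial of the pair $(m,1)$, and Theorem~\ref{thm:variational} gives the first claim.

As $q$ grows, $P$ increases to $wx/(1-x)$. The convergence is locally uniform on $[0,1)$, and so is that of the derivatives. The limit is strictly increasing and equals $1$ at $x=1/(w+1)$. Hence $z\ge1/(w+1)$, $z\to1/(w+1)$, and $\alpha^*\to\alpha_0$.

Let $q>w$, so that $z<1$. Since $F_\alpha(z)=1/z$ for every $\alpha$, a maximizing $\alpha$ must satisfy $F_\alpha'(z)=0$, which forces $\alpha=\alpha^*$. Finally, $f(q,w,\cdot)$ is nonnegative, and it is concave as an infimum of affine functions. So
\[
f(q,w,\alpha_0)\ge\min\Bigl\{\frac{\alpha_0}{\alpha^*},\frac{1-\alpha_0}{1-\alpha^*}\Bigr\}f(q,w),
\]
and the minimum tends to $1$.
\end{IEEEproof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We derived the information rate formulas of~\cite{Moav2025} from two short inductions on the recursion~\eqref{eq:rec} and a largest-term estimate. The same argument determines the maximal number of length-$n$ sub-instances up to a factor of $mn+1$, for all $0\le n\le t$.

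The proof uses the fact that the waiting times $d_1,\ldots,d_q$ are the same after every cycle of $\bfc$. This fails for general periodic sequences and under run-length or GC-content constraints, so we do not recover the general theorem of~\cite{Lenz2021}. It would be interesting to know which of those settings admit a similar ratio argument.

\end{document}
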